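# Randomly Started Hypergraph Heat Diffusion Can Miss the Spectral Gap by a Factor of Θ(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph, heat diffusion from a random vector finds the spectral gap $\lambda_G$ almost surely. Ameranis, Chen, DePavia, Orecchia and Tani predicted that this fails for hypergraphs. We confirm their prediction and determine the worst-case loss, for starts drawn uniformly from the degree-weighted unit sphere.

We construct unweighted 3-uniform hypergraphs on $n$ vertices with $\lambda_G=O(1/n)$. On them, with probability $0.99$, the continuous-time diffusion keeps Rayleigh quotient at least $1/4$ forever and never has a sweep cut of conductance below $1/6$. Weighted hypergraphs of rank three defeat the discrete-time diffusion in the same way, with different constants. The factor $n$ is optimal. For both diffusions and $8\le K\le cn$, the worst-case probability of coming within a factor $K$ of $\lambda_G$ is $\exp(-\Theta(n/K))$.

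In continuous time, we also trace the loss to non-smoothness. Over hyperedge norms that are $p$-smooth with constant $16$, it is $\Theta(n^{2/p-1})$ for each $1\le p<2$, and $O(\log n)$ for $p=2$.

## 1 Introduction

Heat diffusion on a graph has two basic properties. It converges at rate at least $\lambda_G$ from every starting vector, and at rate exactly $\lambda_G$ from almost every one. The second property makes the diffusion an algorithm. One starts at random, waits until the Rayleigh quotient is close to $\lambda_G$, and rounds by Cheeger's inequality.

**From graphs to hypergraphs.** Ameranis et al. [1] proved the first property for all norm-based hypergraph Laplacians, in continuous time and for a new discrete-time diffusion. Their Appendix D formulates the second property for the continuous-time diffusion, as an assumption behind the partitioning analysis of Ikeda et al. [10]. They expect it to be false, partly because of hardness results based on small-set expansion, but give no counterexample.

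Computational hardness says little here when hyperedges are small. For a triple, the sum of the three squared differences is between $3/2$ and $2$ times the squared range. In rank three, a linear eigenvalue computation therefore approximates the standard spectral gap within a factor $4/3$.

**This paper.** We show that the nonlinear diffusion can nevertheless lose a factor $\Theta(n)$ in rank three, and that no norm-based diffusion loses more. The cause is that ties are stable. When two vertices of a triple have the same temperature, heat from the third can be divided between them in any proportion, and the diffusion uses this freedom to keep them tied. A random start supplies enough heat to tie an entire path, which erases the slow component of the starting vector.

**Other related work.** Chan et al. [7] developed the standard hypergraph diffusion, its Cheeger inequality, and a semidefinite $O(\log r)$-approximation of the gap in rank $r$. The guarantee in [10] requires a non-orthogonality condition along the trajectory. Homogeneous gradient flows [5] and the nonlinear inverse power method [9] are known to produce eigenvectors, with no general guarantee that the eigenvalue is minimal. Yoshida [14] computes resolvents of the standard potential in almost-linear time; our lower bound applies even to iterating exact resolvents.

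Random initialization avoids strict saddles of smooth functions [12], but can fail to do so without smoothness [8]. A trade-off of the form $\exp(n/K)$ is familiar from estimating radii of convex bodies given by oracles [4]. Our examples are explicit and have bounded rank. We know of no earlier counterexample to the assumption in [1], and no earlier bounds on the resulting loss.

Two ideas in the proofs are borrowed. Controlling extinction through a dual norm is standard for total variation flow [6]. Showing that bad starts form a thin set by coupling two trajectories is due to Jin et al. [11].

## 2 Background: hypergraph diffusions

Let $G=(V,E,w)$ be a connected hypergraph on $n$ vertices, with degrees $d_v=\sum_{h\ni v}w_h$ and degree matrix $D$. Its rank is the largest size of a hyperedge. Write $\pi(x)$ for the $D$-orthogonal projection of $x$ onto the constants. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

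**Potentials.** As in [1], each hyperedge has a norm $\|\cdot\|_h\le\|\cdot\|_2$, and
$$
N_h(x)=\min_{u\in\mathbb R}\|x_h-u\mathbf 1\|_h,\qquad U(x)=\frac12\sum_h w_hN_h(x)^2,\qquad \mathcal L=\partial U .
$$
Every seminorm $N\le\|\cdot\|_2$ whose kernel is the constants arises this way, from the norm $\max\{N(x),|\langle x,\mathbf 1\rangle|/\sqrt{|h|}\}$.

The *standard potential* uses $\ell_\infty$, so that $N_h=\frac12\operatorname{osc}_h$, where $\operatorname{osc}_h(x)=\max_h x-\min_h x$. Sections 4 and 5 use only this potential. Our weighted examples contain singleton hyperedges. These act as self-loops, adding to the degree but not to $U$.

The Rayleigh quotient and the spectral gap are
$$
R(x)=\frac{2U(x)}{\|x-\pi(x)\|_D^2},\qquad \lambda_G=\min_{x\text{ nonconstant}}R(x).
$$

**Cuts.** The conductance of a set $T$ is $\phi(T)=w(\partial T)/\min\{\operatorname{vol}T,\operatorname{vol}\bar T\}$, and $\phi_G$ is its minimum. A *sweep cut* of $x$ is a nontrivial set $T$ with $\min_Tx\ge\max_{\bar T}x$, so ties may be broken arbitrarily. For the standard potential, $\lambda_G=O(\phi_G)$, and every nonconstant $x$ has a sweep cut of conductance $O(\sqrt{R(x)})$ [7].

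**Dynamics.** We study three processes started at $x_0\perp_D\mathbf 1$.

- The *continuous-time diffusion* is the unique solution of $\dot x\in-D^{-1}\mathcal L(x)$ [1, 3].
- The *discrete-time diffusion* is $x_{t+1}=x_t-D^{-1}z_t$ with $z_t\in\mathcal L(x_t)$. In [1], $z_t$ has minimum $D^{-1}$-norm. Our results hold for every choice of $z_t$.
- *Resolvent iteration* takes $x_{t+1}\perp_D\mathbf 1$ with $Dx_t\in\lambda Dx_{t+1}+\mathcal L(x_{t+1})$. For $\lambda=0$, this is the inverse power method.

Let $\mu(x_0)$ be the infimum of $R$ over the nonzero points of the trajectory. A *random start* is uniform on $\{x\perp_D\mathbf 1:\|x\|_D=1\}$. The assumption formulated in [1] says that $\mu(x_0)=\lambda_G$ for a random start in continuous time.

## 3 Our contributions

- In Section 4, we refute this assumption by a factor $\Omega(n)$ on unweighted 3-uniform hypergraphs. The example also defeats sweep cuts and resolvent iteration. A weighted regular variant loses the same factor in continuous time.
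- In Section 5, we give weighted rank-three examples for the discrete-time diffusion.
- In Section 6, we prove a matching upper bound for both diffusions and all norm-based potentials.
- In Section 7, we determine how the continuous-time loss depends on the smoothness exponent $p<2$. We also show that every nondegenerate symmetric submodular cut function on three or more vertices can lose a factor $\Omega(n)$.

These results concern random starts. They do not address the separate assumption on single-vertex seeds in [1].

**Paper organization.** Each section states its results and describes the mechanism. The Supplementary Material contains all proofs.

## 4 Continuous-time diffusion and resolvents

A *book* is a family of triples that share two vertices, called its *hubs*. The third vertex of each triple, its *page*, lies in no other triple.

The *chain* $G_{L,m}$ has hubs $0,\dots,L$. For each $j\in[L]$, it has a set $B_j$ of $m$ pages and a unit-weight triple $\{j-1,j,b\}$ for every $b\in B_j$. Thus $n=(m+1)L+1$.

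**Theorem 4.1.** *Let $m\ge CL$. The chain has $\lambda_G<1/L^2$ and $\phi_G=O(1/L)$. With probability at least $1-e^{-cm/L}$ over a random start, every vector $x$ produced by the continuous-time diffusion, or by resolvent iteration with any $\lambda\in[0,1]$, satisfies*
$$
R(x)\ge\tfrac14\qquad\text{and}\qquad \phi(T)\ge\tfrac16\ \text{ for every sweep cut }T\text{ of }x .
$$

Taking $m$ to be a large constant multiple of $L$ gives $\lambda_G=O(1/n)$ and probability $0.99$. For comparison, the standard potential has $R(x)\le1/2$ for every $x$.

The proof compares two quantities. For a Gaussian start, the heat imbalance between the two sides of any book has order $\sqrt{mL}$. The pages of that one book can steer order $m$ units of heat toward either hub. When $m\gg L$, all hubs therefore become tied in finite time and stay tied. The pages then relax independently, at a constant rate.

The random start puts small values on the hubs because they have large degree. The failure persists when all degrees are equal, in which case the start is uniform on an ordinary Euclidean sphere.

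**Theorem 4.2.** *For $m\ge CL$, there is a weighted rank-three hypergraph on $3mL$ vertices, all of the same degree, on which the continuous-time diffusion has $\mu(x_0)\ge L^2\lambda_G/4$ with probability at least $1-e^{-cm/L}$.*

## 5 Discrete-time diffusion

Discrete steps overshoot a tie, so we use a different example. The *weighted book* has $m$ pages and unit-weight triples. Singletons raise the degree of each hub to $M$. Put $\varepsilon=m/M$.

**Theorem 5.1.** *If $\varepsilon\le1/4$, the weighted book has $\lambda_G\le\varepsilon/2$. With probability at least $1-3e^{-c\varepsilon m}$ over a random start, the discrete-time diffusion has $R(x_t)\ge1/5$ for all $t$.*

Here the difference between the hubs may oscillate, but it stays in an interval that shrinks with the page values. Any cut separating the two hubs is still sparse. Coupling several copies of the book hides all sparse cuts from the sweep.

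**Theorem 5.2.** *There is an infinite family of weighted rank-three hypergraphs with $\phi_G=O(1/n)$ such that, with probability at least $0.99$ over a random start, every sweep cut of every discrete-time iterate has conductance at least $c$.*

## 6 A matching upper bound

**Theorem 6.1.** *Consider any norm-based potential and either diffusion. Let $f\perp_D\mathbf 1$ minimize $R$, and let $\|f\|_D=\|x_0\|_D=1$. Then*
$$
\mu(x_0)\,\langle x_0,f\rangle_D^2\le4\lambda_G .
$$
*Consequently, for a random start and $K\ge8$,*
$$
\Pr[\mu(x_0)\le K\lambda_G]\ge\max\left\{1-2\sqrt{n/K},\ c\,e^{-16n/K}\right\}.
$$

For the standard potential, some sweep cut along the trajectory therefore has conductance $O(\sqrt{n\phi_G})$ with probability $0.99$. Hence the order $1/n$ in Theorem 5.2 cannot be lowered.

Taking $L=\lceil2\sqrt K\rceil$ in Theorem 4.1 and $\varepsilon=1/(3K)$ in Theorem 5.1 determines the value of random restarts.

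**Corollary 6.2.** *Let $8\le K\le cn$. For either diffusion, the infimum of $\Pr[\mu(x_0)\le K\lambda_G]$ over norm-based hypergraphs with at most $n$ vertices is $\exp(-\Theta(n/K))$. The same holds when the infimum is restricted to the standard potential in rank three.*

## 7 The role of smoothness

**Definition 7.1.** For $p\in[1,2]$, a seminorm $N$ is *$(p,\beta)$-smooth* if, for all $x,y$ and all $z\in\partial(\frac12N^2)(x)$,
$$
\tfrac12N(x+y)^2\le\tfrac12N(x)^2+\langle z,y\rangle+\tfrac\beta2\left(N(x)^{2-p}N(y)^p+N(y)^2\right).
$$

By the triangle inequality, every seminorm is $(1,4)$-smooth.

**Theorem 7.2.** *Suppose every $N_h$ is $(p,\beta)$-smooth. With probability at least $0.99$ over a random start, the continuous-time diffusion satisfies*
$$
\frac{\mu(x_0)}{\lambda_G}\le\begin{cases}C_{p,\beta}\,n^{2/p-1}&\text{if }p<2,\\ C\beta\log n&\text{if }p=2.\end{cases}
$$

**Theorem 7.3.** *In each case below, there is an infinite family of weighted hypergraphs on which the stated bound holds for the continuous-time diffusion, with probability at least $0.99$ over a random start.*

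*(a) For each $p\in[1,2)$, all non-singleton hyperedges carry one fixed $(p,16)$-smooth seminorm on three vertices, and $\mu(x_0)/\lambda_G\ge c_p\,n^{2/p-1}$.*

*(b) Let $\delta$ be any symmetric submodular cut function on $r\ge3$ elements that is positive on all nontrivial cuts, scaled to meet the normalization of Section 2. All non-singleton hyperedges are ordered $r$-tuples carrying its Lovász extension, and $\mu(x_0)/\lambda_G\ge c_\delta\,n$. A vertex set may occur in several orders.*

Part (b) shows that changing the cut function within the model of Li and Milenkovic [13] does not help. Smoothing the norm does help. In rank $r$, the $\ell_q$ potential with $q=\max\{2,\ln r\}$ is within a factor $e^2$ of the standard potential, and its seminorms are $(2,q)$-smooth (Section B.4). With probability $0.99$, its continuous-time diffusion thus reaches a vector whose standard Rayleigh quotient is within $O(\log r\log n)$ of the standard gap.

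We leave open whether this factor $\log n$ is needed, and whether a polynomial loss is possible on unweighted hypergraphs of bounded degree and rank.

## References

[1] K. Ameranis, A. Chen, A. F. DePavia, L. Orecchia, E. Tani. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv:2307.11042, 2023.

[2] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

[5] L. Bungert, M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.*, 2020.

[6] L. Bungert, M. Burger, A. Chambolle, M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. *Anal. PDE*, 2021.

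[7] T.-H. H. Chan, A. Louis, Z. G. Tang, C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 2018.

[8] D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 2022.

[9] M. Hein, T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *NIPS*, 2010.

[10] M. Ikeda, A. Miyauchi, Y. Takai, Y. Yoshida. Finding Cheeger cuts in hypergraphs via heat equation. arXiv:1809.04396, 2018.

[11] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[12] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[13] P. Li, O. Milenkovic. Submodular hypergraphs: p-Laplacians, Cheeger inequalities and spectral clustering. *ICML*, 2018.

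[14] Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

# Supplementary Material

## A Mathematical preliminaries

**Subgradients.** The function $\sqrt{2U}$ is a seminorm bounded by $\|\cdot\|_D$. Hence every $z\in\mathcal L(x)$ satisfies $z\perp\mathbf 1$ and
$$
\langle z,x\rangle=2U(x),\qquad|\langle z,f\rangle|\le\sqrt{2U(x)}\sqrt{2U(f)},\qquad\|z\|_{D^{-1}}^2\le2U(x)\le\|x\|_D^2. \tag{1}
$$

**Gradient flows.** Continuous-time trajectories are Lipschitz and satisfy $\frac d{dt}U=-\|\dot x\|_D^2$ [3]. All differential relations below hold almost everywhere. For $x\perp_D\mathbf 1$, Equation (1) gives
$$
\tfrac d{dt}\|x\|_D=-R(x)\|x\|_D,\qquad
\tfrac d{dt}R(x)=\frac{2\left(\langle x,\dot x\rangle_D^2-\|x\|_D^2\|\dot x\|_D^2\right)}{\|x\|_D^4}\le0. \tag{2}
$$
If $P$ is a $D$-orthogonal projection, convexity gives
$$
\tfrac d{dt}\tfrac12\|x-Px\|_D^2=-\langle z,x-Px\rangle\le-\big(U(x)-U(Px)\big). \tag{3}
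$$

**Gaussian starts.** The dynamics are homogeneous, and the diffusions commute with adding constants. We may therefore replace the random start by any positive multiple of $D^{-1/2}g$, where $g$ is a standard Gaussian vector. For resolvent iteration, we also subtract its mean $\pi$.

**A single triple.** Four times the negative subgradient of a unit-weight triple moves $\operatorname{osc}$ units of heat from its maximizers to its minimizers, split arbitrarily among ties. For hubs $u,u'$ and page $b$, write
$$
\Delta=x_u-x_{u'},\qquad y=x_b-\tfrac12(x_u+x_{u'}).
$$
Define $\alpha$ and $\psi$ so that $b$ loses $\alpha$, while $u$ and $u'$ receive $(\alpha-\psi)/2$ and $(\alpha+\psi)/2$ respectively.

**Lemma A.1.**

*(a) $\alpha=x_b-\rho$ for some $\rho$ between $x_u$ and $x_{u'}$.*

*(b) If $\Delta\ne0$, then $\psi\operatorname{sgn}\Delta\ge|y|$ and $|\psi|\ge|\alpha|$.*

*(c) If $\Delta=0$, every $\psi$ with $|\psi|\le|y|$ is realized by a subgradient.*

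*(d) $|\psi|\le|y|+2|\Delta|$.*

*Proof.* If the page is strictly outside the interval between the hubs, then $\rho$ is the farther hub value and $|\psi|\le\operatorname{osc}=|y|+|\Delta|/2$. Otherwise $\operatorname{osc}=|\Delta|$, so $|\psi|\le2|\Delta|$. In that case, the page can lose heat only at the top of the interval and gain heat only at the bottom, in an amount of at most $|\Delta|$. This proves (a) and (d).

If $\Delta>0$, then $u$ cannot gain heat and $u'$ cannot lose it. Moreover, $u$ is the unique maximizer or $u'$ is the unique minimizer. Thus $\psi\ge\operatorname{osc}\ge\max\{|y|,|\alpha|\}$, and (b) follows by symmetry. Part (c) is the freedom to split heat among ties. ∎

## B Deferred proofs

### B.1 Deferred proofs from Section 4

Rescale time so that $\dot x\in-4D^{-1}\mathcal L(x)$. For book $j$, put
$$
\gamma_j=\tfrac12(x_{j-1}+x_j),\qquad \Delta_j=x_{j-1}-x_j,
$$
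and let $\nu_j,A_j,\Psi_j$ be the averages of $x_b,\alpha_b,\psi_b$ over $B_j$. A bar denotes an average over all books or all pages. In particular, $\bar\gamma$ is the degree-weighted mean of the hubs. Define
$$
H_j=\frac1m\sum_{i=0}^{j-1}d_i(x_i-\bar\gamma),\qquad W=\frac1m\sum_{i=0}^Ld_i(x_i-\bar\gamma)^2,
$$
$$
(Sv)_j=\sum_{i=1}^{j-1}(v_i-\bar v)+\tfrac12(v_j-\bar v)\quad(v\in\mathbb R^L),\qquad a=\min_j\min_{s\in\mathbb R}\frac1{2m}\sum_{b\in B_j}|x_b-s| .
$$
The vectors $H$ and $S\nu$ measure the imbalance across each book, and $a$ measures how much heat a book can steer.

In this subsection, $\|\cdot\|$ is the maximum norm. Since $H_0=H_{L+1}=0$, every hub satisfies $|x_i-\bar\gamma|\le\|H\|$. The quantities $H$, $(x_b-\bar\nu)_b$, $\bar\nu-\bar\gamma$ and $\pi(x)$ together determine $x$.

Call $x$ *balanced* if both of the following hold.

- Each of $\|H\|$, $\|S\nu\|$, $W$ and $|\bar\nu-\bar\gamma|$ is at most $0.01$.
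- Every book has at least $m/4$ *high* pages, with $x_b\ge\bar\nu+4$, and at least $m/4$ *low* pages, with $x_b\le\bar\nu-4$.

A balanced vector has $a\ge1$.

**Lemma B.1.** *Let $m\ge CL$ and $x=8D^{-1/2}g$. With probability at least $1-e^{-cm/L}$, every vector within $D$-distance $1/2$ of $x$ is balanced.*

*Proof.* The variables $d_ix_i/m$ and $\nu_j$ are independent centered Gaussians of variance $O(1/m)$. Each of $\|H\|$ and $\|S\nu\|$ is at most twice the largest absolute partial sum of the corresponding variables. By Lévy's maximal inequality, both are at most $0.001$ except with probability $O(e^{-cm/L})$. The same holds for $|\bar\nu|$ and $|\bar\gamma|$, and for $W\le\frac{64}m\sum_{i=0}^Lg_i^2$.

A page has $x_b\ge4.6$ with probability greater than $0.28$, and likewise for $x_b\le-4.6$. So each book has $m/4$ pages of each kind, except with probability $2Le^{-cm}$.

A perturbation of $D$-norm $1/2$ moves each page by at most $1/2$. It changes $H$, $S\nu$, $\sqrt W$, $\bar\nu$ and $\bar\gamma$ by $O(\sqrt{L/m})$. Taking $C$ large proves the lemma. ∎

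**Lemma B.2.** *From a balanced start, the continuous-time diffusion ties all hubs by time $0.1$, and they stay tied. At all times, the initially high pages are strictly above all hubs and the initially low pages are strictly below all hubs.*

*Proof.* We use only Lemma A.1(a) and two weakened forms of (b) and (c). These are that $\psi\operatorname{sgn}\Delta\ge|y|/2$ when $\Delta\ne0$, and that every $|\psi|\le|y|/2$ is available when $\Delta=0$.

*Equations of motion.* We have $\dot x_b=-(x_b-\rho_b)$, $\dot\nu=-A$ and $\dot{\bar\gamma}=\bar A/2$. Hence
$$
\begin{aligned}
\tfrac d{dt}(x_b-\bar\nu)&=-(x_b-\bar\nu)+(\rho_b-\bar\rho),\\
\tfrac d{dt}(\bar\nu-\bar\gamma)&=-\tfrac32(\bar\nu-\bar\gamma)+\tfrac32(\bar\rho-\bar\gamma),\\
\dot H&=SA-\tfrac12\Psi .
\end{aligned} \tag{4}
$$
Put $J(t)=\int_0^te^s\|H(s)\|\,ds$. Since $|\rho_b-\bar\gamma|\le\|H\|$, the first two equations give
$$
\left|e^t(x_b-\bar\nu)(t)-(x_b-\bar\nu)(0)\right|\le2J,\qquad e^t|\bar\nu-\bar\gamma|\le0.01+\tfrac32J . \tag{5}
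$$
Applying the first bound to the high and low pages shows that $a(t)\ge e^{-t}(1-J/2)$.

*Three estimates.* By Lemma A.1(a), $A=\nu-\gamma+e$ with $|e_j|\le|\Delta_j|/2$. Direct calculation gives $S\gamma=H/2-\Delta/4$ and $\|Se\|\le\|e\|_1$. Therefore
$$
\tfrac d{dt}\|S\nu\|\le\|SA\|\le\|S\nu\|+\tfrac12\|H\|+\|\Delta\|_1 . \tag{6}
$$

Next,
$$
\tfrac12\dot W=\sum_j(\gamma_j-\bar\gamma)A_j-\tfrac12\sum_j\Psi_j\Delta_j .
$$
Substitute $A=\nu-\gamma+e$. Summation by parts gives $\sum_j(\gamma_j-\bar\gamma)\nu_j=\sum_j(S\nu)_j\Delta_j$. The contribution of $-\gamma$ is nonpositive, and that of $e$ is at most $\|H\|\|\Delta\|_1/2$. Since $\Psi_j\Delta_j\ge a|\Delta_j|$,
$$
\dot W\le\big(2\|S\nu\|+\|H\|-a\big)\|\Delta\|_1 . \tag{7}
$$

Finally, suppose $\|H\|>0$. By symmetry, assume that $\|H\|=H_j$ for some $j$, and take the smallest such $j$. Then $H_{j-1}<H_j$ and $H_{j+1}\le H_j$, so $x_{j-1}>\bar\gamma\ge x_j$. Thus $\Delta_j>0$ and $\Psi_j\ge a$. The functions $\|H\|\ge H_j$ touch at this time, so their derivatives agree whenever both exist. Hence
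$$
\tfrac d{dt}\|H\|\le\|SA\|-\tfrac12a\qquad\text{while }H\ne0. \tag{8}
$$

*The hubs become tied.* Let $t_1$ be the first time at which $H=0$, or $\max\{\|H\|,\|S\nu\|\}=0.05$, or $t=0.1$. On $[0,t_1]$ we have $J<0.006$ and $a\ge0.9$. Equation (7) gives $\dot W\le-0.75\|\Delta\|_1$, so $\int_0^{t_1}\|\Delta\|_1\le0.02$. Integrating (6) and (8) now gives
$$
\|S\nu(t)\|<0.04,\qquad\|H(t)\|\le0.03-0.375\,t\qquad(t\le t_1).
$$
These bounds exclude the last two stopping conditions, so $H(t_1)=0$.

*The hubs stay tied.* After $t_1$, define a trajectory as follows. Keep $H=0$ and $\pi(x)$ fixed, let each $x_b-\bar\nu$ decay at rate $1$, and let $\bar\nu-\bar\gamma$ decay at rate $3/2$. Then $\rho_b=\bar\gamma$ and $SA=S\nu$, so (4) holds provided that $\Psi=2S\nu$.

This value of $\Psi$ is available whenever $2\|S\nu\|\le a$. That inequality holds at $t_1$, and both of its sides decay at rate $1$. By uniqueness, the trajectory we defined is the diffusion.

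It follows that $J<0.006$ and $e^t\|H\|<1$ at all times. By (5), $e^t(x_b-\bar\gamma)$ exceeds $3$ for high pages and is below $-3$ for low pages. This proves the ordering. ∎

**Proof of Theorem 4.1.** Set $x_i=i-L/2$ on the hubs and $x_b=\gamma_j$ on $B_j$. Then $2U=mL/4$ and $\|x\|_D^2=m(L^3+L)/4$, so $\lambda_G\le1/(L^2+1)$. Cutting a middle book gives $\phi_G=O(1/L)$. By Lemma B.1, we may assume that the start is balanced.

*Rayleigh quotient.* When all hubs equal $\bar\gamma$,
$$
2U(x)=\tfrac14\sum_b(x_b-\bar\gamma)^2=\tfrac14\|x-\bar\gamma\mathbf 1\|_D^2\ge\tfrac14\|x-\pi(x)\|_D^2. \tag{9}
$$
Lemma B.2 gives $R\ge1/4$ for $t\ge0.1$. Since $R$ is nonincreasing by (2), the bound holds for all $t$.

*Sweep cuts.* If one side of a cut contains only pages, its conductance is at least $1$. Otherwise, a sweep cut contains all high pages and no low pages. Wherever the hubs of a book lie, at least $m/4$ of its triples are then cut. The total volume is $3mL$, so the conductance is at least $1/6$.

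*Resolvents.* Let $x^0\perp_D\mathbf 1$ be balanced, and put $\ell=4\lambda\le4$. By homogeneity, it suffices to solve $\ell x+4D^{-1}z=x^0$ with $z\in\mathcal L(x)$. Define $x\perp_D\mathbf 1$ by
$$
H=0,\qquad x_b-\bar\nu=\frac{x_b^0-\bar\nu^0}{1+\ell},\qquad\bar\nu-\bar\gamma=\frac{\bar\nu^0-\bar\gamma^0}{3/2+\ell}.
$$
Equation (4) lists the coordinates of $-4D^{-1}z$. It shows that the only remaining condition is $\Psi=2H^0+2S\nu$. We have
$$
\|2H^0+2S\nu\|\le\frac{0.12}{1+\ell}<a ,
$$
so the condition can be met with $|\psi_b|\le|\alpha_b|/2$ for every page.

For $\lambda>0$, the solution is unique by strong convexity. For $\lambda=0$, any other solution $x'$ satisfies $U(x')-U(x)=\langle z,x'-x\rangle$. The subgradient inequality is then tight on each triple, so the same pairs $(\alpha_b,\psi_b)$ are valid at $x'$. Every book has a page with $|\psi_b|<|\alpha_b|$, so Lemma A.1(b) forces the hubs of $x'$ to be tied. Lemma A.1(a) then shows that $x'-x$ is constant.

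The vector $(1+\ell)x$ is balanced and has tied hubs. Induction, Equation (9) and the sweep-cut argument finish the proof. ∎

**Proof of Theorem 4.2.** Replace hub $i$ by a cluster $V_i$ of $d_i$ vertices, so that $n=3mL$. For each page $b\in B_j$, spread weight uniformly over triples $\{b,u,v\}$ as follows:

- total weight $1/2$ over pairs with $u\in V_{j-1}$ and $v\in V_j$;
- total weight $1/4$ over pairs inside $V_{j-1}$;
- total weight $1/4$ over pairs inside $V_j$.

These triples give every vertex degree $1$. Put $\omega=n^2$, and add a complete graph with edge weights $\omega/d_i$ on each $V_i$. Use singletons to raise every degree to $2\omega$. The test vector above gives $\lambda_G\le1/(2\omega L^2)$.

Rescale time so that $\dot x\in-4\mathcal L(x)$, and start at $8g$. Let $P$ average over each cluster, and put $\xi=x-Px$. The vector $Px(0)$ has the distribution in Lemma B.1, and Euclidean distance between cluster-constant vectors is the $D$-distance of the chain. We may assume the conclusion of that lemma and that $\|x(0)\|_2\le16\sqrt n$.

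*The clusters become constant.* The complete graphs contribute $\frac\omega8\|\xi\|_2^2$ to $U(x)-U(Px)$. The triples between clusters contribute a nonnegative amount, by convexity and invariance under permutations within clusters. For a triple with $u,v\in V_i$, put $y=x_b-(Px)_u$. The subgradient inequality at $Px$ gives
$$
\operatorname{osc}^2\ge y^2-y(\xi_u+\xi_v)+|y|\,|\xi_u-\xi_v|.
$$
Averaging over pairs removes the middle term, and the average of $|\xi_u-\xi_v|$ is at least that of $|\xi_u|$. While $Px$ is balanced, the average of $|y|$ over a book is at least $1$. These triples therefore contribute at least $\|\xi\|_1/64$. By (3),
$$
\tfrac d{dt}\|\xi\|_2\le-\tfrac\omega2\|\xi\|_2-\tfrac1{16}
$$
while $\xi\ne0$ and $Px$ is balanced. This forces $\xi=0$ within time $O(n^{-2}\log n)$.

The complete graphs do not move $Px$. By (1) applied to the triples alone, $Px$ has speed at most $4\|x\|_2=O(\sqrt n)$. It thus moves by less than $1/2$ during this time and stays balanced.

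*Reduction to the chain.* Since $U(x)\ge U(Px)$ always, (3) keeps $\xi$ at zero afterwards. The trajectory is then a diffusion with the vertex masses of the chain, in which each page has one triple of weight $1/2$ and two edges of weight $1/4$. Its flows are
$$
\tfrac12\alpha+\tfrac12y\qquad\text{and}\qquad\tfrac12\psi+\tfrac14\Delta,
$$
where $(\alpha,\psi)$ are the flows of a unit triple. These satisfy the three properties used in Lemma B.2, so the hubs become tied and stay tied. Equations (9) and (2) give $R\ge1/(8\omega)$ at all times. ∎

### B.2 Deferred proofs from Section 5

In the weighted book, let $\gamma$ be the midpoint of the hubs, and put $\theta=\Delta/2$ and $y_b=x_b-\gamma$. For a vector $y$ indexed by pages, write $[y]=\frac1m\sum_b|y_b|$. Let $A$ and $\Psi$ be the averages of $\alpha_b$ and $\psi_b$. A step of length $\eta$ is
$$
y_b'=y_b-\tfrac\eta4\alpha_b-\tfrac{\eta\varepsilon}8A,\qquad\theta'=\theta-\tfrac{\eta\varepsilon}8\Psi. \tag{10}
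$$
Lemma A.1 gives
$$
|\alpha_b-y_b|\le|\theta|,\qquad|\Psi|\le[y]+4|\theta|,\qquad\Psi\operatorname{sgn}\theta\ge[y]\ \text{ if }\theta\ne0. \tag{11}
$$

**Proof of Theorem 5.1.** The vector with $\theta=1$ and $y=0$ has $R=\varepsilon/2$.

We claim that the region $|\theta|\le\varepsilon[y]/4$ is invariant under (10) with $\eta=1$. Inside this region,
$$
[y']\ge[y]-\tfrac14\left(1+\tfrac\varepsilon2\right)\left([y]+|\theta|\right)\ge\tfrac23[y].
$$
If $\theta\theta'>0$, then (11) gives $|\theta'|\le|\theta|-\varepsilon[y]/8\le\varepsilon[y]/8$. Otherwise,
$$
|\theta'|\le\tfrac\varepsilon8\left([y]+4|\theta|\right)-|\theta|\le\varepsilon[y]/8 .
$$
In both cases $|\theta'|\le\varepsilon[y']/4$, which proves the claim.

Throughout the region, $2U\ge\frac14\|y\|_2^2$ and
$$
\|x-\pi(x)\|_D^2\le\|y\|_2^2+2M\theta^2\le\left(1+\tfrac\varepsilon8\right)\|y\|_2^2 .
$$
Hence $R\ge1/5$ there.

Now start at $D^{-1/2}g$. Grouping the pages into disjoint pairs $\{b,b'\}$ gives $[y]\ge\frac1m\sum|x_b-x_{b'}|$. The mean of this bound tends to $1/\sqrt\pi>1/2$, so Gaussian concentration gives $[y]\ge1/2$ with probability $1-e^{-\Omega(m)}$. Since $\theta$ has variance $1/(2M)$, we also have $\Pr[|\theta|>\varepsilon/8]\le2e^{-\varepsilon m/64}$. Outside these two failure events, the start lies in the invariant region. ∎

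**Proof of Theorem 5.2.** We choose constants in the following order: $k$ large, $\Gamma$ large, $\kappa\le0.1$ with $(3\Gamma)^{10\kappa}\le3$, and $\eta\le\min\{1/(16\sqrt k),1/(2\Gamma)\}$. We then let $m\to\infty$, with
$$
M=(m/\Gamma)^2,\qquad\sigma=M^{-1/2},\qquad\varepsilon=m/M=\Gamma\sigma .
$$
Asymptotic notation in this proof may depend on these constants.

*Construction.* Take $k$ copies of the weighted book. For each vertex $v$ of the book, join its copies pairwise by edges of weight $4\kappa d_v/k$. Use singletons to raise their degrees to $d_v/\eta$. The set of all copies of one hub has conductance $\eta\varepsilon=O(1/n)$.

In this proof, a bar denotes an average over copies. One discrete step applies (10) to each copy $x^i$ and adds $-\eta\kappa(x^i-\bar x)$.

*The start.* Scale the start so that pages have variance $1$ and hubs have variance $\sigma^2$. Put $s_t=[\bar y(t)]$. For suitable $k$ and $\Gamma$ and all large $m$, the following hold together with probability at least $0.99$.

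1. Some copy, numbered $1$, has both hubs in $[4\sigma,5\sigma]$. Another, numbered $2$, has both hubs in $[-5\sigma,-4\sigma]$.
2. Every hub has absolute value at most $\varepsilon/(16\sqrt k)$.
3. We have $\frac12\le\sqrt k\,s_0\le1$, and $[y^i-\bar y]\le2\sqrt k\,s_0$ for all $i$.
4. For all $i$, the averages over $b$ of $y_b^i$ and of $\operatorname{sgn}(\bar x_b)(y_b^i-\bar y_b)$ are $o(1)$.

The first two events determine $k$ and $\Gamma$. The last two follow from the law of large numbers, since the mean of independent identically distributed Gaussians is independent of their deviations from it.

*An invariant.* We prove by induction that, for all $i$ and $t$,
$$
\tfrac12s_t\le[y^i(t)]\le4\sqrt k\,s_t,\qquad|\theta_i(t)|\le\tfrac18\varepsilon s_t. \tag{12}
$$
The events above give (12) at $t=0$. Put $r_0=1-\eta/4$ and $r_1=r_0-\eta\kappa$. As long as (12) holds, Equations (10) and (11) give
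$$
\bar y(t+1)=r_0\,\bar y(t)+O(\varepsilon s_t),\qquad(y^i-\bar y)(t+1)=r_1(y^i-\bar y)(t)+O(\varepsilon s_t),
$$
with errors measured in the norm $[\cdot]$. For large $m$, it follows that
$$
r_0-\tfrac12\eta\kappa\le s_{t+1}/s_t\le1-\eta/5 .
$$
Summing a geometric series shows that, up to and including the next time step,
$$
(y^i-\bar y)(t)=r_1^t(y^i-\bar y)(0)+O(\varepsilon s_t).
$$
The ratio $r_1^ts_0/s_t$ decreases geometrically from $1$. This proves the upper bound on $[y^i]$. It also proves the lower bound for all $t\ge T$, where $T$ is independent of $m$.

For $t<T$, we have $y^i(t)=r_0^t\bar y(0)+r_1^t(y^i-\bar y)(0)+O(\varepsilon)$. Averaging against $\operatorname{sgn}\bar x_b(0)$ gives $[y^i(t)]\ge r_0^ts_0-o(1)\ge s_t/2$.

For the hubs,
$$
\theta_i'=(1-\eta\kappa)\theta_i+\eta\kappa\bar\theta-\tfrac{\eta\varepsilon}8\Psi_i .
$$
If $\theta_i>0$, then (11) and (12) give
$$
-\eta\sqrt k\,\varepsilon s_t\le\theta_i'\le\theta_i-\tfrac18\left(\tfrac12-\kappa\right)\eta\varepsilon s_t .
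$$
The case $\theta_i<0$ is symmetric. If $\theta_i=0$, then $|\theta_i'|\le\eta\sqrt k\,\varepsilon s_t$. In all cases,
$$
|\theta_i'|\le\max\left\{|\theta_i|-\tfrac1{20}\eta\varepsilon s_t,\ \eta\sqrt k\,\varepsilon s_t\right\}. \tag{13}
$$
The right side is at most $\varepsilon s_{t+1}/8$, which completes the induction.

*Two copies stay ordered.* Let $\pi_i$ be the degree-weighted mean of copy $i$. The book step preserves this mean, so
$$
(\pi_1-\pi_2)(t)=(1-\eta\kappa)^t(\pi_1-\pi_2)(0)\ge7\sigma(1-\eta\kappa)^t .
$$
A hub of copy $i$ differs from $\pi_i$ by at most $|\theta_i|+\frac\varepsilon2\left|\frac1m\sum_by_b^i\right|$. We bound this deviation in two ways for $i=1,2$.

By (12), it is at most $3\sqrt k\,\varepsilon s_t\le3\Gamma\sigma(1-\eta/5)^t$. It is also at most $\sigma$. Indeed, (13) gives $|\theta_i|\le\sigma/2$ at all times. The page averages stay $o(1)$, because they follow a linear contraction with total error $\sum_tO(\varepsilon s_t)=o(1)$.

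A weighted geometric mean of these two bounds shows that the deviation is at most
$$
\sigma\left(3\Gamma(1-\eta/5)^t\right)^{10\kappa}\le3\sigma(1-\eta\kappa)^t .
$$
Hence both hubs of copy $1$ are always strictly above both hubs of copy $2$.

*Sweep cuts.* If one side of a cut contains only pages, its conductance is at least $\eta$. Otherwise, both sides contain hubs. The hubs form two $k$-cliques, and the ordering just proved prevents a sweep cut from separating one whole clique from the other. So the cut splits a clique and has weight at least $4\kappa M/k$. The total volume is at most $3kM/\eta$, so its conductance is bounded below by a constant. ∎

### B.3 Deferred proofs from Section 6

**Proof of Theorem 6.1.** Write $\mu=\mu(x_0)$. In discrete time, (1) gives $\|x_{t+1}\|_D^2\le\|x_t\|_D^2-2U(x_t)$. Thus $x_t\to0$, and whenever $x_t\ne0$,
$$
\|x_t\|_D-\|x_{t+1}\|_D\ge\frac{2U(x_t)}{2\|x_t\|_D}\ge\frac{\sqrt\mu}2\sqrt{2U(x_t)}.
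$$
Summing over $t$ and using (1) again,
$$
|\langle x_0,f\rangle_D|=\Big|\sum_t\langle z_t,f\rangle\Big|\le\sqrt{\lambda_G}\sum_t\sqrt{2U(x_t)}\le2\sqrt{\lambda_G/\mu}.
$$
In continuous time, (2) gives $-\frac d{dt}\|x\|_D\ge\sqrt\mu\sqrt{2U}$, and the same argument applies with integrals.

It follows that $\mu\le K\lambda_G$ whenever $\langle x_0,f\rangle_D^2\ge4/K$. For a random start, $\langle x_0,f\rangle_D$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Such a coordinate lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt n$, which gives the first bound.

For the second bound, write the squared coordinate as $g_1^2/(g_1^2+Z)$, where $Z$ is an independent chi-squared variable of mean $n-2$. The events $Z\le2n$ and $g_1^2\ge16n/K$ hold together with probability at least $ce^{-16n/K}$. For $K\ge8$, they imply that the ratio is at least $4/K$. ∎

### B.4 Deferred proofs from Section 7

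**Smoothness of the examples.** For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ exceeds its linearization at $x$ by at most $\frac{q-1}2\|y\|_q^2$ at the point $x+y$ [2]. This bound passes to $N_h$. To see this, shift $x$ and $y$ by their optimal constants, and note that subgradients of $\frac12N_h^2$ are then subgradients of $\frac12\|\cdot\|_q^2$ orthogonal to $\mathbf 1$.

For $1<p<2$, let $\|x\|_p=1\ge\|y\|_p$, and let $z$ be the gradient of $\frac12\|\cdot\|_p^2$ at $x$. Hölder continuity of the derivative of $|t|^p$ gives
$$
\|x+y\|_p^p\le1+p\langle z,y\rangle+2\|y\|_p^p .
$$
Since $(1+t)^{2/p}\le1+\frac2pt+t^2$ for $t\ge-1$, we obtain
$$
\|x+y\|_p^2\le1+2\langle z,y\rangle+4\|y\|_p^p+16\|y\|_p^2 .
$$
The cases $\|y\|_p\ge\|x\|_p$ and $p=1$ follow from $(1,4)$-smoothness. By homogeneity, $\ell_p$ is $(p,16)$-smooth, and so is its composition with any linear map.

**Proof of Theorem 7.2.** By Hölder's inequality over the hyperedges, $\sqrt{2U}$ is itself $(p,\beta)$-smooth. Let $f$ be as in Theorem 6.1. Fix $K$, put $\mu=K\lambda_G$, and call a start $x_0\perp_D\mathbf 1$ *bad* if $0<\|x_0\|_D\le1$ and $\mu(x_0)\ge\mu$. We show that the bad starts form a set that is thin in the direction $f$.

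Suppose $x_0$ and $x_0'$ are bad, with $x_0-x_0'=\tau f$ and $0<\tau\le2$. Let $z$ and $z'$ be the subgradients along their trajectories. Convexity at $x$ and smoothness at $x'$ give
$$
U(x)+\langle z,x'+\tau f-x\rangle\le U(x'+\tau f)\le U(x')+\tau\langle z',f\rangle+\mathcal E,
$$
where
$$
\mathcal E=\tfrac\beta2\left((2U(x'))^{1-p/2}\tau^p\lambda_G^{p/2}+\tau^2\lambda_G\right).
$$
Together with $U(x')-U(x)\le\langle z',x'-x\rangle$, this yields
$$
\tau\langle z-z',f\rangle\le\langle z-z',x-x'\rangle+\mathcal E . \tag{14}
$$

Integrate (14) up to time $T=\ln(8/\tau)/\mu$. By (2), both trajectories then have norm at most $\tau/8$, so the left side integrates to at least $3\tau^2/4$. The first term on the right equals $-\frac d{dt}\frac12\|x-x'\|_D^2$, so it integrates to at most $\tau^2/2$. Hence $\int_0^T\mathcal E\ge\tau^2/4$.

On the interval $[i/\mu,(i+1)/\mu]$, Equation (2) gives $\int2U(x')\le e^{-2i}$. By Hölder's inequality, the integral of $(2U(x'))^{1-p/2}$ over this interval is at most $\mu^{-p/2}e^{-(2-p)i}$. Therefore
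$$
\frac1{2\beta}\le\tau^{p-2}K^{-p/2}\sum_{0\le i<\ln(8/\tau)}e^{-(2-p)i}+\frac{\ln(8/\tau)}K . \tag{15}
$$

The right side is nonincreasing in $\tau$. Let $\tau_0=10^{-4}/\sqrt n$, and let $K$ be the bound in the theorem, with a sufficiently large constant. Then (15) fails for every $\tau\ge\tau_0$. Every line parallel to $f$ thus meets the bad starts in a set of diameter at most $\tau_0$.

Finally, take $x_0=g/(15\sqrt n)$, where $g$ is standard Gaussian on $\{x\perp_D\mathbf 1\}$ for the $D$-inner product. Markov's inequality gives $\Pr[\|x_0\|_D>1]\le1/225$. Conditioning on the component orthogonal to $f$ gives $\Pr[x_0\text{ is bad}]\le15\sqrt n\,\tau_0=0.0015$. These probabilities sum to less than $0.01$. ∎

Both parts of Theorem 7.3 follow from one lemma. Consider a book with $k\ge2$ hubs and $m$ pages, in which the hyperedges of each page have total weight $1$. Singletons raise each hub degree to $M$. Let $\gamma$ be the mean of the hubs, let $\xi\in\mathbb R^k$ be their deviations from $\gamma$, and put $y_b=x_b-\gamma$. Suppose that $U(x)=\sum_bu(y_b,\xi)$.

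**Lemma B.3.** *Suppose that $1\le p<2$ and that, for some $\mu_0,c_0>0$,*
$$
u(y,0)=\tfrac12\mu_0y^2,\qquad u(y,\xi)\ge u(y,0)+c_0|y|^{2-p}\|\xi\|_2^p .
$$
*Then for large $m$ and a suitable $M$, the continuous-time diffusion has $\mu(x_0)/\lambda_G=\Omega(m^{2/p-1})$ with probability at least $0.99$. The implied constant depends only on $p$, $k$ and $u$.*

*Proof.* Constants in this proof may depend on $p$, $k$ and $u$. A test vector with $y=0$ gives $\lambda_G=O(m/M)$.

Start at $D^{-1/2}g$. With probability at least $0.99$, we have $\|\xi\|_2\le C/\sqrt M$ and $\|x\|_D^2\le2m$, and at least $m/4$ pages lie above $1/2$ and at least $m/4$ below $-1/2$.

By (1), the trajectory has speed at most $\sqrt{2m}$. At any time $t\le1/20$, at most $0.08m$ pages are therefore displaced by $1/4$ or more. Whatever the value of $\gamma$, at least $m/8$ pages then have $|y_b|\ge1/4$.

Apply (3) with $P$ averaging the hubs. It shows that $\|\xi\|_2$ never increases, and that
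$$
\tfrac d{dt}\|\xi\|_2^{2-p}\le-c\,m/M\qquad\text{while }t\le1/20\text{ and }\xi\ne0 .
$$
Take $M=c'm^{2/p}$ with $c'$ small. Then $\xi$ vanishes by time $1/20$ and stays zero. As in (9), $R\ge\mu_0$ from then on, and by (2) this holds at all times. The ratio is $\Omega(M/m)$. ∎

**Proof of Theorem 7.3.** For (a), use two hubs with $\xi=(\theta,-\theta)$ and the seminorm $N=\frac12\|(y,\theta)\|_p$. It is $(p,16)$-smooth, and it meets the normalization because $N\le\frac12\operatorname{osc}$. Convexity of $t^{2/p}$ gives
$$
u=\tfrac18\left(|y|^p+|\theta|^p\right)^{2/p}\ge\tfrac18y^2+\tfrac18|y|^{2-p}|\theta|^p ,
$$
so Lemma B.3 applies.

For (b), let $N$ be the Lovász extension of $\delta$. We first show that $N$ is nondifferentiable at some coordinate vector $e_i$. Near $e_i$, its variation in the other coordinates is the Lovász extension of $T\mapsto\delta(T+i)-\delta(\{i\})$. That extension is linear only if this set function is modular.

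Suppose these set functions were modular for every $i$. Then the second difference
$$
\delta(T+j+l)-\delta(T+j)-\delta(T+l)+\delta(T)
$$
would vanish for every nonempty $T$ avoiding $j$ and $l$. By symmetry of $\delta$, its value at $T=\emptyset$ equals its value at $[r]\setminus\{j,l\}$, which is nonempty because $r\ge3$. So $\delta$ would be modular and symmetric, and hence zero, a contradiction.

Relabel so that $\partial N(e_r)$ contains two distinct vectors $v$ and $v'$. Both sum to zero and have last coordinate $N(e_r)$. Thus $\zeta=v-v'$ is nonzero, sums to zero, and is supported on $[r-1]$. The two subgradient inequalities give
$$
\tfrac12N(ye_r+\xi)^2\ge\tfrac12N(e_r)^2y^2+\tfrac12N(e_r)\left(y\langle v+v',\xi\rangle+|y|\,|\langle\zeta,\xi\rangle|\right).
$$

Use $r-1$ hubs. Give each page one hyperedge of weight $1/(r-1)!$ for every ordering of the hubs, with the page in the last position. Averaging over orderings removes the linear term, because $\xi\perp\mathbf 1$.

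The average of $|\langle\zeta,\xi\rangle|$ over orderings is a norm on $\mathbf 1^\perp$. Indeed, if it vanishes, then comparing orderings that differ by a transposition gives $(\zeta_i-\zeta_j)(\xi_{i'}-\xi_{j'})=0$ for all indices, and so $\xi=0$. Lemma B.3 therefore applies with $p=1$ and $\mu_0=N(e_r)^2$. ∎
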